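# Stopping Rules with Fixed Sample Sizes for Sampling–Based Stochastic Programming Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential stopping rules for sampling–based algorithms usually protect their confidence level by increasing the sample size from one test to the next. We determine what can be achieved when the sample size never increases. If the estimates of the optimality gap are conditionally unbiased with a known variance bound, an explicit randomized rule certifies the current solution from as little as one sample per iteration. Its error bound is non–asymptotic, and it stops with probability one when the gap tends to zero.

We then prove matching upper and lower bounds for rules that observe only the gap estimates, for every known, weakly compact class of error distributions. The optimal expected delay after convergence at iteration $K$ is $c\ln K$ to first order, where $1/c$ is a minimum Kullback–Leibler divergence. For deterministic gaps, $c\ln k$ is also the critical length of the runs of good iterations needed to guarantee finite stopping. For history–dependent gaps, under an overlap condition, that length is governed by a Chernoff information instead. With normal errors it is four times as large.

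**Keywords:** Stopping Rules, Monte Carlo Sampling, Stochastic Programming, Lower Bounds

## 1 Introduction

Many algorithms for large stochastic programs can estimate their optimality gap only by sampling. An algorithm that tests such an estimate at every iteration has many chances to stop by accident. A well–known case is the method of Pereira and Pinto [17], now called stochastic dual dynamic programming (SDDP); see Shapiro [19].

Morton [13] gave a general remedy. He showed by example that his threshold test fails with a fixed sample size. He then restored coverage with sample sizes of order $\ln k$ at iteration $k$ for normal estimates, and of order $\ln^2k$, with asymptotic coverage, under central limit and moment generating function hypotheses. With a stopping tolerance, his rule terminates if a subsequence of the gaps tends to zero. The later procedures of Bayraksan and Morton [2], Bayraksan and Pierre-Louis [3], Park, Stockbridge and Bayraksan [15], and Pasupathy and Song [16] also let the sample size grow. Confidence sequences avoid growth for stochastic gradient descent [1], where the solution certified is a weighted average of iterates.

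Is growth needed to certify the *current* solution of an arbitrary algorithm in Morton's framework? We show that coverage does not require it, and neither does finite stopping of a convergent algorithm. What a fixed sample size cannot accommodate is convergence along an arbitrary subsequence. Good iterations must come in runs of logarithmic length, and we find the exact constant. For normal estimates with variance $v$, interval width $\epsilon$, and good iterations defined by a gap of at most $\epsilon'$, the critical length at iteration $k$ is
$$\frac{2v\ln k}{(\epsilon-\epsilon')^2}\ \text{ for deterministic gaps},\qquad \frac{8v\ln k}{(\epsilon-\epsilon')^2}\ \text{ for history–dependent gaps}.$$
In [13] one sample–size formula serves both settings. With a fixed sample size they differ.

Our rules combine two earlier ideas. The first is to stop with a small, evidence–dependent probability, as in the Big Match of Blackwell and Ferguson [4] and in Drucker's frog crossing problem [8], where observations are noiseless. The closest result with noise that we know is due to Lyu and Xu [12]. They give a rate–optimal randomized rule for win–or–lose observations, assuming that a value which falls below its target does not rise above it again. We make no such assumption on the gaps.

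The second idea is the multiplicative recursion of change detection [14,20]. That literature supplies logarithmic delay bounds, Kullback–Leibler constants, and the change–of–measure method for lower bounds [5,9,18]. In the standard change detection problem every alarm after the change is correct. Here the gap can rise again at any time, and this alters the constants. Our duality lemma is related to the duality between e–variables and information projections in [10]. To our knowledge, the exact constants below are new.

The rules and lower bounds are developed in §2. In §3 the explicit rule is applied to SDDP with one forward path per iteration. A summary follows in §4.

## 2 Stopping Rules

Consider minimizing $z(x)$ over $x\in\mathcal X$, with optimal value $z^*$. At iteration $k$ an algorithm produces a feasible $x_k$ and an estimate $D_k$ of an unobserved *gap* $\mu_k\ge z(x_k)-z^*$. In [13], $D_k$ is the difference between estimated upper and lower bounds.

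A fixed sample size means that the error distributions remain in one class throughout the run. Let $\mathcal N$ be a known, nonempty, weakly compact set of probability distributions on $\mathbb R$. Formally, an *algorithm* is an infinite sequence $(\mu_k,D_k)$ with a filtration $(\mathcal H_k)$ such that:

- $\mu_k\ge0$ is $\mathcal H_{k-1}$–measurable and $D_k$ is $\mathcal H_k$–measurable;
- given $\mathcal H_{k-1}$, the distribution of $D_k-\mu_k$ belongs to $\mathcal N$.

The main examples are $\{N(0,v)\}$ and the class $\mathcal V$ of all distributions with mean zero and variance at most $v$, where $v>0$. For a mean of $n$ independent samples with variance $\sigma^2$, we have $v=\sigma^2/n$. The gaps are *deterministic* if the $\mu_k$ are constants.

Let $V_1,V_2,\ldots$ be independent uniform variables on $(0,1)$, independent of the algorithm. A *rule* $T$ is a stopping time of the sequence $(D_k,V_k)$. Fix $0<\alpha<1$ and $0\le\epsilon'<\epsilon$. A rule is *valid* if
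$$\Pr\{T<\infty,\ \mu_T\ge\epsilon\}\le\alpha\quad\text{for every algorithm.}\tag{1}$$
If a valid rule stops with probability one, then $\Pr\{z(x_T)<z^*+\epsilon\}\ge1-\alpha$.

We say that a *$c$–run* starts at $k\ge2$ if $\mu_i\le\epsilon'$ for all $k\le i<k+c\ln k$. Three constants describe the best performance of valid rules. Each is the infimum of those $c>0$ for which some valid rule has the stated property, with $\inf\emptyset=\infty$.

- $c_{\rm del}$: for all sufficiently large $K$, every algorithm with $\mu_k\le\epsilon'$ for all $k\ge K$ satisfies $E[T-K\mid T\ge K]\le c\ln K$, provided $\Pr\{T\ge K\}>0$.
- $c_{\rm det}$: $\Pr\{T<\infty\}=1$ for every algorithm with deterministic gaps and infinitely many $c$–runs.
- $c_{\rm his}$: $\Pr\{T<\infty\}=1$ for every algorithm that has infinitely many $c$–runs with probability one.

We construct valid rules in §2.1. The first two constants are found in §2.2 and the third in §2.3. They are evaluated for particular classes in §2.4.

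### 2.1 Stopping Rules: A Randomized Criterion

**Example 1** Randomization cannot in general be avoided; a similar observation appears in [12]. Let $\mathcal N=\mathcal V$, and suppose a rule that ignores the $V_k$ stops at iteration $K$ when every $D_k$ is zero. Take $\mu_k=D_k=0$ for $k<K$ and $\mu_K=\epsilon$. Let $D_K=0$ with probability $v/(v+\epsilon^2)$, and $D_K=\epsilon+v/\epsilon$ otherwise. Then $D_K$ has mean $\epsilon$ and variance $v$, and the rule stops incorrectly with probability at least $v/(v+\epsilon^2)$. ■

For $F\in\mathcal N$, let $F_\mu$ denote $F$ shifted by $\mu$. A *certificate* of level $a\in(0,\alpha)$ with parameters $s,\kappa>0$ is a pair of bounded Borel functions $L$ and $g$, with $\inf L>0$ and $g\ge0$, such that for all $F\in\mathcal N$,
$$\int L\,dF_\mu\le1+\bigl(a-1\{\mu\ge\epsilon\}\bigr)\int g\,dF_\mu\qquad(\mu\ge0),\tag{2}$$
$$\int L^{-s}\,dF_\mu\le e^{-s\kappa}\qquad(0\le\mu\le\epsilon').\tag{3}$$
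For $\mu\le\epsilon'$, Jensen's inequality and (3) give $\int\ln L\,dF_\mu\ge\kappa$. Hence $\int L\,dF_\mu\ge1+\kappa$, and with (2) we have
$$\int\ln L\,dF_\mu\ge\kappa,\qquad\int g\,dF_\mu\ge\kappa\qquad(0\le\mu\le\epsilon').\tag{4}$$

Put $\bar h=1/\sup g$ and $w_k=(\alpha-a)/[2k(1+\ln k)^2]$. Comparison with an integral shows that $\sum_kw_k\le\alpha-a$. The rule associated with the certificate starts from $h_1=\min\{\bar h,w_1\}$ and sets
$$h_{k+1}=\min\bigl\{\bar h,\ \max\{w_{k+1},\,h_kL(D_k)\}\bigr\},\qquad T=\inf\{k:V_k\le h_kg(D_k)\}.\tag{5}$$
The recursion defines $h_k$ for all $k$, including $k>T$.

**Theorem 1** *Given a certificate, rule (5) has the following properties.*

*(i) It is valid.*

*(ii) If $\mu_k\le\epsilon'$ for all $k\ge K$, then $E[T-K\mid T\ge K]\le(1/\kappa+o(1))\ln K$ as $K\to\infty$, uniformly over algorithms.*

*(iii) It stops with probability one if the gaps are deterministic and have infinitely many $c$–runs for some $c>1/\kappa$.*

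*(iv) It stops with probability one if there are almost surely infinitely many $c$–runs for some constant $c>(1+s)/(s\kappa)$.*

**Proof**

(i) Let $m_k=E[h_k;\,T\ge k]$, so that $m_1\le w_1$. Condition on $\mathcal H_{k-1}$ and $V_1,\ldots,V_{k-1}$. Since $h_kg\le1$, inequality (2) yields
$$m_{k+1}\le w_{k+1}+E[h_kL(D_k);\,T\ge k]\le w_{k+1}+m_k+a\Pr\{T=k\}-\Pr\{T=k,\ \mu_k\ge\epsilon\}.$$
Sum over $k$ and use $m_k\ge0$. This gives $\Pr\{T<\infty,\mu_T\ge\epsilon\}\le a+\sum_kw_k\le\alpha$.

(ii) Let $\bar L=\sup L$. Since $\ln^+y\le y$ for $y>0$,
$$\ln h_{k+1}-\ln h_k\ge\ln L(D_k)-h_k\bar L/\bar h.$$
Multiply by $1\{T\ge k\}$ and sum over $K\le k\le N$. The left side telescopes to at most $\ln^+(\bar h/w_K)\,1\{T\ge K\}$. By (4), $\kappa m_k\le\Pr\{T=k\}$ for $k\ge K$. Taking expectations and using (4) again, we obtain
$$\kappa\sum_{k=K}^N\Pr\{T\ge k\}\le\left[\ln^+\frac{\bar h}{w_K}+\frac{\bar L}{\bar h\kappa}\right]\Pr\{T\ge K\}.$$
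Let $N\to\infty$, and note that $\ln(1/w_K)\sim\ln K$.

(iii), (iv) Call iteration $i$ *ready* if $h_i=\bar h$ and $\mu_i\le\epsilon'$. Readiness is determined before $(D_i,V_i)$ is drawn. By (4), at a ready iteration the event $V_i\le h_ig(D_i)$ has conditional probability at least $\bar h\kappa$. By the conditional Borel–Cantelli lemma, it suffices to show that there are almost surely infinitely many ready iterations.

Let $A_k$ be the event that a $c$–run starts at $k$ and contains no ready iteration. Put $t=\lceil c\ln k\rceil-1$. On $A_k$,
$$\bar h>h_{k+t}\ge w_k\prod_{i=k}^{k+t-1}L(D_i).$$
By (3), the variable $\prod_{i=k}^{k+t-1}1\{\mu_i\le\epsilon'\}L(D_i)^{-s}$ has mean at most $e^{-s\kappa t}$. Markov's inequality gives
$$\Pr(A_k)\le(\bar h/w_k)^se^{-s\kappa t}=k^{s-s\kappa c+o(1)}.$$
In case (iii) this tends to zero. The runs have deterministic positions, so we may apply the Borel–Cantelli lemma along a sufficiently sparse subsequence of them. In case (iv) the bound is summable over all $k$, so only finitely many $A_k$ occur. In both cases infinitely many runs contain a ready iteration. ■

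For the class $\mathcal V$ there is a certificate in closed form. Write $\bar v=v+\epsilon^2$, and define
$$\varphi(y)=\min\Bigl\{2,\ \max\bigl\{\tfrac12,\ y+\sqrt{1+y^2}\bigr\}\Bigr\}.$$

**Theorem 2** *Let $\mathcal N=\mathcal V$, $0<a<\alpha$, and $\Delta=a\epsilon-\epsilon'>0$. Put $\lambda=\Delta/(2\bar v)$. Then*
$$L(y)=\varphi\bigl(\lambda(a\epsilon-\Delta/4-y)\bigr),\qquad g\equiv\lambda\epsilon$$
*is a certificate of level $a$ with $s=1$ and $\kappa=\Delta^2/(4\bar v)$. Rule (5) is therefore valid, and it stops with probability one if almost surely $\mu_k\le\epsilon'$ for all large $k$. For every algorithm,*
$$ET\le1+\frac{4\bar v}{\Delta^2}\ln\frac{2}{\lambda\epsilon w_1}+\frac2\Delta\,E\sum_{k\ge1}(\mu_k-\epsilon')^+.\tag{6}$$

**Proof**

The function $\varphi$ is nondecreasing, $1/\varphi(y)=\varphi(-y)$, and $\ln\varphi$ is 1–Lipschitz. Also $\varphi(y)\le1+y+y^2/2$, because this quadratic is at least $1/2$ and at least $y+\sqrt{1+y^2}$.

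Let $\theta=a\epsilon-\Delta/4$, which lies in $[0,\epsilon]$, and let $D\sim F_\mu$. If $\mu\le\epsilon$, then $E(\theta-D)^2\le\bar v$. Since $\lambda\bar v/2=\Delta/4$,
$$EL(D)\le1+\lambda(a\epsilon-\mu),\qquad E[1/L(D)]\le1-\lambda(a\epsilon-\Delta/2-\mu).$$
The first inequality gives (2) for $\mu\le\epsilon$. Because $L$ is nonincreasing, the case $\mu>\epsilon$ follows from the case $\mu=\epsilon$. For $\mu\le\epsilon'$, the second bound is at most $1-\lambda\Delta/2=1-\kappa$, which gives (3). Validity and finite stopping now follow from Theorem 1.

By (4) and the Lipschitz property, $E\ln L(D)\ge\kappa-\lambda(\mu-\epsilon')^+$ for all $\mu\ge0$. Here $\bar h=1/(\lambda\epsilon)>w_1$, and the rule stops with certainty when $h_k=\bar h$. Since $L\le2$,
$$\sum_{k<\min\{T,N\}}\ln L(D_k)\le\ln(2\bar h/w_1).$$
As $g$ is constant, the event $\{T>k\}$ depends only on $D_1,\ldots,D_{k-1}$ and $V_1,\ldots,V_k$. Taking expectations therefore gives
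$$\kappa\,E[\min\{T,N\}-1]\le\ln(2\bar h/w_1)+\lambda E\sum_k(\mu_k-\epsilon')^+.$$
Letting $N\to\infty$ proves (6). ■

**Remark 1** Theorem 2 allows any $v$, so the sample size may be one. With $\epsilon'>0$, the rule stops for every algorithm whose gap tends to zero almost surely. In particular, it has coverage at least $1-\alpha$ in Examples 1 and 2 of [13], using the same fixed sample sizes under which the threshold test fails.

### 2.2 Stopping Rules: Optimal Delay and Deterministic Gaps

For an interval $J\subseteq[0,\infty)$, let $\mathcal M(J)$ be the set of measures $\int F_\mu\,d\nu(\mu,F)$, where $\nu$ is a finite measure on $J\times\mathcal N$. Let $\mathcal P$ be the set of probability measures in $\mathcal M([0,\epsilon'])$. Let $\mathcal Q_a$ be the set of probability measures of the form
$$Q=G+B,\qquad G\in\mathcal M([0,\epsilon]),\quad B\in\mathcal M([\epsilon,\infty)),\quad B\ge aQ.\tag{7}$$

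An algorithm *draws from* such a mixture by choosing $(\mu_k,F)$ afresh from the mixing measure and then generating $D_k\sim F_{\mu_k}$. The choice is included in $\mathcal H_{k-1}$ but is not seen by the rule. A draw from $P\in\mathcal P$ has gap at most $\epsilon'$. A draw from $Q\in\mathcal Q_a$ has gap at least $\epsilon$ with conditional probability at least $a$, *whatever value of $D_k$ is observed*.

For probability measures $P,Q$ with densities $p,q$ relative to a common measure, and $0<u<1$, write
$$\mathrm{KL}(P,Q)=\int p\ln\frac pq,\qquad Z_u(P,Q)=\int p^uq^{1-u},\qquad\mathrm{Ch}(P,Q)=\sup_{0<u<1}\{-\ln Z_u(P,Q)\}.$$
The last quantity is the Chernoff information [6]. Define
$$I=\inf_{\mathcal P\times\mathcal Q_\alpha}\mathrm{KL},\qquad C=\inf_{\mathcal P\times\mathcal Q_\alpha}\mathrm{Ch},\qquad\bar Z_u(a)=\sup_{\mathcal P\times\mathcal Q_a}Z_u.$$

We use two standard results.

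- Sion's minimax theorem [21]: $\max_x\inf_y\Phi=\inf_y\max_x\Phi$ if $x$ ranges over a compact convex set, $y$ ranges over a convex set, and the real function $\Phi$ is concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$.
- The Rényi divergence $-\ln Z_u(P,Q)/(1-u)$ increases to $\mathrm{KL}(P,Q)$ as $u\uparrow1$ [22].

**Lemma 3**

*(i) $\bar Z_u(a)\to\bar Z_u(\alpha)$ as $a\uparrow\alpha$, and*
$$I=\sup_{0<u<1}\frac{-\ln\bar Z_u(\alpha)}{1-u},\qquad C=\sup_{0<u<1}\{-\ln\bar Z_u(\alpha)\}.$$

*(ii) If $0<a<\alpha$ and $\bar Z_u(a)<\rho<1$, there is a certificate of level $a$ with $s=(1-u)/u$ and $\kappa=-\ln\rho/(1-u)$.*

**Proof**

Compactify $\mathbb R$ by one point $\infty$, and let $F_\infty$ be the unit mass there. Since $\mathcal N$ is tight, $(\mu,F)\mapsto F_\mu$ is weakly continuous on the compact set $[0,\infty]\times\mathcal N$.

Let $\mathcal K_a$ be the set of triples $(P,G,B)$ with $P\in\mathcal P$ and $(G,B)$ as in (7), now allowing $\mu=\infty$ in $B$. The set $\mathcal K_0$ is a continuous affine image of a compact convex set of mixing measures. Each $\mathcal K_a$ is a closed convex subset of $\mathcal K_0$.

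Removing an atom at $\infty$ from $B$ and renormalizing $G+B$ preserves (7). This operation cannot decrease $Z_u$ or increase $\mathrm{KL}$. If the atom has mass one, then $Z_u=0$ and $\mathrm{KL}=\infty$. Thus the added triples do not change $I$, $C$ or $\bar Z_u(a)$.

With $s=(1-u)/u$, we have
$$Z_u(P,Q)=\inf_f\left\{u\int e^{-sf}dP+(1-u)\int e^fdQ\right\},\tag{8}$$
where $f$ ranges over continuous functions on the compactified line. Indeed, the weighted arithmetic–geometric mean inequality gives $upe^{-sf}+(1-u)qe^f\ge p^uq^{1-u}$. Equality in (8) is approached by truncating $u\ln(p/q)$ and approximating the result almost everywhere by uniformly bounded continuous functions. By (8), $Z_u$ is concave and upper semicontinuous in $(P,Q)$.

(i) The compact sets $\mathcal K_a$ decrease to $\mathcal K_\alpha$ as $a\uparrow\alpha$, so the first assertion follows from upper semicontinuity. When lower semicontinuous functions increase on a compact set, their minima increase to the minimum of the limit. Applied to the Rényi divergences, this gives the formula for $I$. The formula for $C$ follows from Sion's theorem, since $Z_u$ is convex and continuous in $u\in(0,1)$.

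(ii) For a triple in $\mathcal K_0$ and continuous functions $f$ and $g_0\ge0$, put
$$\Phi=u\int e^{-sf}dP+(1-u)\left[\int(e^f-ag_0)\,dG+\int\bigl(e^f+(1-a)g_0\bigr)\,dB\right].$$
The infimum over $(f,g_0)$ is $-\infty$ unless $(1-a)B\ge aG$, that is, unless the triple lies in $\mathcal K_a$. In that case it equals $Z_u(P,G+B)$ by (8). Sion's theorem therefore supplies $(f,g_0)$ with $\max_{\mathcal K_0}\Phi<\rho$.

Let $A=\max_{\mathcal P}\int e^{-sf}dP$, and let $M$ be the maximum of the bracket. Taking $G=0$ shows that $M>0$. Since $P$ and $(G,B)$ vary separately in $\mathcal K_0$, we have $uA+(1-u)M<\rho$.

Set $L=e^f/M$ and $g=g_0/M$. The choices $(G,B)=(F_\mu,0)$ for $\mu<\epsilon$ and $(0,F_\mu)$ for $\mu\ge\epsilon$ give (2). For $P\in\mathcal P$,
$$\int L^{-s}dP\le AM^s=(A^uM^{1-u})^{1/u}\le\rho^{1/u}=e^{-s\kappa},$$
which gives (3). ■

We interpret $1/0$ as $\infty$ and $1/\infty$ as $0$.

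**Theorem 4** *For every nonempty weakly compact class $\mathcal N$,*
$$c_{\rm del}=c_{\rm det}=1/I\qquad\text{and}\qquad c_{\rm his}\le1/C.$$

**Proof**

*Upper bounds.* If $c>1/I$, Lemma 3 gives a certificate with $\kappa>1/c$, and Theorem 1(i)–(iii) applies. If $c>1/C$, the lemma gives a certificate with $-\ln\rho>1/c$. For that certificate $(1+s)/(s\kappa)=-1/\ln\rho<c$, so Theorem 1(iv) applies.

*Lower bounds.* Fix $0<c<1/I$ and a valid rule $T$. If $Q=G+B\in\mathcal Q_\alpha$ and $0<t<1$, let $Q_t$ be the normalization of $tG+B$. Then
$$Q_t\ge tQ,\qquad Q_t\in\mathcal Q_b\ \text{ with }\ b=\frac{\alpha}{\alpha+t(1-\alpha)}>\alpha.\tag{9}$$
In particular $\mathrm{KL}(P,Q_t)\le\mathrm{KL}(P,Q)-\ln t$. We can therefore choose $b>\alpha$, $P\in\mathcal P$, $Q\in\mathcal Q_b$ and $r$ with $\mathrm{KL}(P,Q)<r<1/c$. Let $\ell=dP/dQ$, and fix $0<\eta<1-\alpha/b$.

Call the iterations $2^j\le k<2^{j+1}$ *epoch $j$*. In it, mark off $N_j$ disjoint *slots* of $d_j$ consecutive iterations, where
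$$d_j=\lceil c\ln2^{j+1}\rceil,\qquad N_j=\lfloor2^j/d_j\rfloor=\exp\{d_j/c+o(d_j)\}.\tag{10}$$
If all draws in a slot are from $P$, then a $c$–run starts at its first iteration.

We choose slots $S_1,S_2,\ldots$ in increasing epochs. Let $\Pr_i$ refer to the algorithm that makes independent draws, from $P$ in $S_1,\ldots,S_i$ and from $Q$ elsewhere. Suppose $S_1,\ldots,S_{i-1}$ have been chosen. Each sufficiently late epoch $j$ has a slot $S$ with $\Pr_{i-1}\{T\in S\}\le1/N_j$. If we take $S_i=S$, a change of measure gives
$$\Pr\nolimits_i\{T\in S_i\}\le\frac{e^{rd_j}}{N_j}+\Pr\nolimits_i\Bigl\{\sum_{k\in S_i}\ln\ell(D_k)>rd_j\Bigr\}.$$
Both terms tend to zero as $j\to\infty$, by (10) and the law of large numbers. Choose $j$ so that their sum is at most $\eta2^{-i}$.

Now consider the algorithm that draws from $P$ in all the $S_i$ and from $Q$ elsewhere. The rule stops inside $\bigcup_iS_i$ with probability at most $\eta$. For every other $k$, independence and (7) give $\Pr\{T=k,\mu_k\ge\epsilon\}\ge b\Pr\{T=k\}$. Validity implies
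$$\Pr\{T<\infty\}\le\eta+\alpha/b<1.\tag{11}$$
Conditioning on all the pairs $(\mu_k,F)$ produces an algorithm with deterministic gaps and infinitely many $c$–runs. By (11), at least one such algorithm has $\Pr\{T=\infty\}>0$. Hence $c_{\rm det}\ge c$.

Finally, let $K_i$ be the first iteration of $S_i$. By (11),
$$\Pr\{T\ge K_i+|S_i|\mid T\ge K_i\}\ge\frac{\Pr\{T=\infty\}}{\Pr\{T\ge K_i\}}\to1.$$
The left side is unchanged if all draws after $S_i$ are also made from $P$. The modified algorithm has $\mu_k\le\epsilon'$ for all $k\ge K_i$, and $E[T-K_i\mid T\ge K_i]\ge(c-o(1))\ln K_i$. Hence $c_{\rm del}\ge c$. ■

**Remark 2** Finite variance is not needed for the constants to be finite. Suppose the members of $\mathcal N$ have mean zero and uniformly bounded first absolute moments, and $\epsilon'<\alpha\epsilon$. The value $\bar Z_{1/2}(\alpha)$ is attained on $\mathcal K_\alpha$, and it can equal one only if $P=G+B$. But $P$ has mean at most $\epsilon'$, while $G+B$ has an atom at $\infty$ or mean at least $\alpha\epsilon$. Thus $I\ge C>0$.

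### 2.3 Stopping Rules: History–Dependent Gaps

When the gaps depend on the history, a run of good iterations can end just as the estimates begin to reveal it. The runs that reach full length are then those with misleading estimates. The next theorem shows that this effect accounts exactly for the larger upper bound $1/C$.

We assume the following *overlap condition*:

> For each $P\in\mathcal P$ there is a probability measure $B_0\in\mathcal M([\epsilon,\infty))$ such that $P\ll B_0$ and $dP/dB_0$ has finite moments of all positive orders under $P$.

The condition prevents a single estimate from being too informative. It holds for normal errors and for $\mathcal V$, as shown in §2.4.

**Theorem 5** *Assume the overlap condition. For each $0<c<1/C$ there is an algorithm that has infinitely many $c$–runs with probability one, and on which every valid rule has $\Pr\{T=\infty\}>0$. Consequently $c_{\rm his}=1/C$.*

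**Proof**

*Choice of distributions.* Take $(P,Q)\in\mathcal P\times\mathcal Q_\alpha$ with $\mathrm{Ch}(P,Q)<1/c$. Replace $Q$ by $tQ_t+(1-t)B_0$, with $Q_t$ from (9). The new measure is at least $t^2$ times the old one, so $\mathrm{Ch}$ increases by at most $-2\ln t$. Taking $t$ near one, we may therefore assume that:

- $Q\in\mathcal Q_b$ for some $b>\alpha$;
- $C_0:=\mathrm{Ch}(P,Q)<1/c$;
- $\ell=dP/dQ$ has finite moments of all positive orders under $P$.

Fix $\eta>0$ with $C_0+4\eta<1/c$.

*Probability of a misleading run.* The function
$$\psi(u)=E_P\,\ell^{-u}=\int_{\ell>0}\ell^{1-u}\,dQ$$
is convex and continuous on $[0,1]$, with minimum $e^{-C_0}$. Since $\psi(1/2)\le1=\psi(0)$, it has a minimizer $u_*>0$. Define a probability measure $R$ by $dR=e^{C_0}\ell^{-u_*}dP$, and let $x=E_R\ln\ell$.

If $u_*<1$, then $\psi'(u_*)=0$ gives $x=0$. If $u_*=1$, the left difference quotients of $\psi$ at one are nonpositive, and monotone convergence gives $E_P[\ell^{-1}\ln\ell]\ge0$. The integrand is bounded above, so $0\le x<\infty$. In both cases $\ln\ell$ is $R$–integrable, $x\ge0$, and $u_*x=x$.

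For a sequence of $d$ observations, let $Y_m$ be the sum of the first $m$ values of $\ln\ell$. Let $E_d$ be the event that $|Y_m-xm|\le\eta d$ for all $m\le d$. The strong law of large numbers gives $R^{\otimes d}(E_d)\to1$. Hence, for large $d$,
$$P^{\otimes d}(E_d)=\int_{E_d}e^{u_*Y_d-C_0d}\,dR^{\otimes d}\ge\tfrac12e^{(x-\eta-C_0)d}.\tag{12}$$

*The algorithm.* Use the slots (10) in the epochs $j\ge j_0$, where $j_0$ will be chosen large. Independently declare each such slot *active* with probability
$$\pi_j=e^{-(x+3\eta)d_j}.$$
Within a slot, let $\tau$ be the first $m$ with $Y_m>(x+\eta)d_j$, or $\infty$ if there is none. An active slot draws from $P$ through its $\tau$th iteration and from $Q$ afterward. All other draws are from $Q$. Different slots are independent.

Suppose an active slot is supplied with a sequence of $P$–draws that lies in $E_{d_j}$. Then it never switches to $Q$. By (12), each slot of a large epoch $j$ therefore starts a $c$–run with probability at least $\frac12e^{-(C_0+4\eta)d_j}$. By (10), $N_j$ times this probability tends to infinity. The second Borel–Cantelli lemma, applied to the events that a slot draws only from $P$, gives infinitely many $c$–runs almost surely.

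*Valid rules may never stop.* Let $k$ be the $m$th iteration of a slot in epoch $j\ge j_0$. Relative to $Q^{\otimes m}$, the first $m$ observations of the slot have density
$$1-\pi_j+\pi_j\exp\bigl(Y_{\min\{m,\tau\}}\bigr).\tag{13}$$
Their distribution restricted to the event $\{\mu_k\ge\epsilon\}$ has density at least $(1-\pi_j)b$. This follows from (7) by considering only an inactive slot.

Let $W_k$ be the event that each of these $m$ observations has $\ell\le e^{\eta d_j}$. On $W_k$ we have $Y_{\min\{m,\tau\}}\le(x+2\eta)d_j$, so (13) is at most $1+e^{-\eta d_j}$. The earlier observations and the $V_i$ are independent of the slot. Thus every rule satisfies
$$\Pr\{T=k,\ \mu_k\ge\epsilon\}\ge b_0\Pr\bigl(\{T=k\}\cap W_k\bigr),\qquad b_0=\inf_{j\ge j_0}\frac{(1-\pi_j)b}{1+e^{-\eta d_j}}.$$
For $k$ outside these slots, the same inequality holds with $W_k$ the sure event.

Since $Q(\ell>y)\le P(\ell>y)$ for $y\ge1$, summing over $k$ shows that every valid rule has
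$$\Pr\{T<\infty\}\le\frac\alpha{b_0}+\sum_{j\ge j_0}2^jP\bigl(\ell>e^{\eta d_j}\bigr).$$
The series converges, by Markov's inequality with a moment of order greater than $1/(\eta c)$. As $j_0\to\infty$, the right side tends to $\alpha/b<1$. The choice of $j_0$ does not depend on the rule. Together with Theorem 4, this completes the proof. ■

### 2.4 Stopping Rules: Normal, CLT, and Bounded–Variance Differences

For $\gamma\ge0$, let $\mathcal N_\gamma$ consist of the members of $\mathcal V$ whose distribution functions are everywhere within $\gamma$ of that of $N(0,v)$. These classes are weakly compact, and $\mathcal N_0=\{N(0,v)\}$.

**Proposition 6** *For $\mathcal N=\{N(0,v)\}$,*
$$c_{\rm del}=c_{\rm det}=\frac{2v}{(\epsilon-\epsilon')^2},\qquad c_{\rm his}=\frac{8v}{(\epsilon-\epsilon')^2}.$$
*The three constants for $\mathcal N_\gamma$ tend to these values as $\gamma\downarrow0$, with $v,\epsilon,\epsilon'$ and $\alpha$ fixed.*

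**Proof**

Let $Q=G+B\in\mathcal Q_\alpha$. If the mixing measure of $G$ gave positive mass to $\mu<\epsilon$, then $G(-\infty,y]/B(-\infty,y]$ would tend to infinity as $y\to-\infty$. This contradicts (7). So $Q$ is a mixture of normals with means at least $\epsilon$.

Put $P_*=N(\epsilon',v)$ and $Q_*=N(\epsilon,v)$. Every $P\in\mathcal P$ is stochastically at most $P_*$, and every $Q\in\mathcal Q_\alpha$ is stochastically at least $Q_*$. The function $f=u\ln(dP_*/dQ_*)$ is decreasing. With $s=(1-u)/u$, Hölder's inequality gives
$$Z_u(P,Q)\le(E_Pe^{-sf})^u(E_Qe^f)^{1-u}\le Z_u(P_*,Q_*)=\exp\left\{-\frac{u(1-u)(\epsilon-\epsilon')^2}{2v}\right\}.$$
The pair $(P_*,Q_*)$ belongs to $\mathcal P\times\mathcal Q_\alpha$. Lemma 3(i) thus gives $I=(\epsilon-\epsilon')^2/(2v)$ and $C=I/4$. The overlap condition holds with $B_0=Q_*$, because $dP/dQ_*$ grows at most exponentially in $|y|$. Theorems 4 and 5 give the stated values.

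Enlarging $\mathcal N$ cannot decrease any of the three constants, so it remains to bound those of $\mathcal N_\gamma$ from above. As $\gamma\downarrow0$, the compact sets $\mathcal K_\alpha$ for $\mathcal N_\gamma$ decrease to the corresponding set for $\mathcal N_0$. Indeed, if a triple belongs to all of them, any limit point of its mixing measures is carried by $[0,\infty]\times\mathcal N_0$ and represents the same triple. By upper semicontinuity, each $\bar Z_u(\alpha)$ decreases to its normal value. By Lemma 3(i), $I$ and $C$ increase to their normal values. Theorem 4 completes the proof. ■

**Remark 3** Take normal estimates with $v=\sigma^2/n$, and $\epsilon'=0$. For any $p>1$ there is a valid rule that, for large $K$, uses on average at most $2p(\sigma/\epsilon)^2\ln K$ samples *in total* after convergence at iteration $K$. Formula (5) of [13] prescribes more than this for iteration $K$ alone. On the other hand, $c_{\rm det}>0$ shows that no valid rule with a fixed sample size can guarantee finite stopping under the subsequence hypothesis (18) of [13].

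**Remark 4** Suppose $D_k$ is a mean of $n$ conditionally i.i.d. samples with mean $\mu_k$, known common variance $\sigma^2$, and a known bound on their third absolute central moments. By the Berry–Esseen theorem, the errors lie in $\mathcal N_\gamma$ with $\gamma=O(n^{-1/2})$. Let $\epsilon\downarrow0$ with $\epsilon\sqrt n/\sigma$ and $\epsilon'/\epsilon$ fixed, so that $n$ depends on $\epsilon$ but not on $k$. After rescaling, Proposition 6 shows that the normal constants are approached by rules that satisfy (1) exactly.

If only a variance bound is known, the width $\epsilon$ in these formulas is in effect replaced by $\alpha\epsilon$.

**Proposition 7** *Let $\mathcal N=\mathcal V$ and $\delta=\epsilon/\sqrt v$. The overlap condition holds. If $\epsilon'<\alpha\epsilon$, then*
$$c_{\rm del}=c_{\rm det}\le\frac{2\bar v}{(\alpha\epsilon-\epsilon')^2},\qquad c_{\rm his}\le\frac{8\bar v}{(\alpha\epsilon-\epsilon')^2}.$$
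*In each inequality the ratio of the two sides tends to one as $\delta\to0$ with $\alpha$ and $\epsilon'/\epsilon$ fixed. If instead $\delta<1-\alpha$ and $\epsilon'\ge\alpha\epsilon/(1-\delta)$, all three constants are infinite.*

**Proof**

Given $P\in\mathcal P$, let $B_0$ be $tP$ plus an atom of mass $1-t$ at $\epsilon/(1-t)$. Its mean is at least $\epsilon$, and its variance is at most $v$ for small $t>0$. Since $dP/dB_0\le1/t$, the overlap condition holds.

*Upper bounds.* The bound on $c_{\rm his}$ follows from Theorems 1(iv) and 2 on letting $a\uparrow\alpha$.

For the other bound we use the inequality $\ln(1+y+y^2/3)\ge y-y^2/6$ of Delyon [7]. It holds because the difference of the two sides vanishes at zero and has derivative $y^3/(9+9y+3y^2)$. Let $\chi(y)=1+y+y^2/3$ for $y\ge-3/2$, and $\chi(y)=1/4$ otherwise. Then $\chi$ is nondecreasing and
$$e^{y-y^2/6}\le\chi(y)\le1+y+y^2/3.$$
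Put $\Delta=\alpha\epsilon-\epsilon'$, $\lambda=\Delta/\bar v$, and $L(y)=\chi(\lambda(\alpha\epsilon-y))$. As in the proof of Theorem 2,
$$\int L\,dF_\mu\le1+\lambda\bigl(\alpha\epsilon-\min\{\mu,\epsilon\}\bigr)+\lambda^2\bar v/3.$$
For $Q\in\mathcal Q_\alpha$, the measure $B$ has mass at least $\alpha$, so $E_QL\le1+\lambda^2\bar v/3$. For $P\in\mathcal P$, we have $E_P\ln L\ge\lambda\Delta-\lambda^2\bar v/6$. By Jensen's inequality,
$$\mathrm{KL}(P,Q)\ge E_P\ln L-\ln E_QL\ge\lambda\Delta-\lambda^2\bar v/2=\Delta^2/(2\bar v).$$
Theorem 4 gives the bound.

*Lower bounds.* Let $\delta<1-\alpha$ and $\pi=\alpha/(1-\delta)$. For $0\le m\le\epsilon$, let $H_m$ be the distribution on $\{-\sqrt v,\sqrt v\}$ with mean $m$. Its variance is at most $v$. We have
$$H_{\pi\epsilon}=(1-\pi)H_0+\pi H_\epsilon,\qquad\pi H_\epsilon\ge\alpha H_{\pi\epsilon},$$
where the inequality amounts to $\pi(1\pm\delta)\ge\alpha(1\pm\pi\delta)$. Hence $H_{\pi\epsilon}\in\mathcal Q_\alpha$.

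If $\epsilon'\ge\pi\epsilon$, this distribution also belongs to $\mathcal P$, and $I=C=0$. If $\epsilon'<\alpha\epsilon$, take $P=H_{\epsilon'}$ and $Q=H_{\pi\epsilon}$. Taylor expansion gives, uniformly in $u$,
$$\mathrm{KL}(P,Q)=\frac{\Delta^2}{2v}+O(\delta^3),\qquad-\ln Z_u(P,Q)=u(1-u)\frac{\Delta^2}{2v}+O(\delta^3).$$
Theorems 4 and 5 give the remaining assertions. ■

**Remark 5** For $\epsilon'=0$ and small $\delta$, knowing only a variance bound multiplies the optimal delay by about $\alpha^{-2}$. With normal errors, a very low estimate is strong evidence about the current gap, and the function $g$ can wait for one. With two–point errors no single estimate is strong evidence, and a fraction of about $\alpha$ of bad iterations can be hidden among good ones. The class $\mathcal V$ describes the case $n=1$ exactly. Means of $n>1$ samples form a smaller class, for which the upper bounds remain true.

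## 3 Application

Consider SDDP [17] for a multistage stochastic linear program with interstage independence, run with one forward path per iteration. At iteration $k$, the cuts generated so far define a feasible policy $x_k$ and a lower bound $l_k\le z^*$.

Let $D_k$ be the cost of that policy along a fresh sample path, minus $l_k$. Its conditional mean is $\mu_k=z(x_k)-l_k$, where $z(x_k)$ is the expected cost of the policy. If all path costs lie in a known interval of length $H$, the conditional variance of $D_k$ is at most $v=H^2/4$. Theorem 2 therefore applies. The same path may be used to generate cuts, because these affect only later gaps.

Take $a=3\alpha/4$ and $\epsilon'=\alpha\epsilon/4$. Then $\Delta=\alpha\epsilon/2$, $\lambda=\alpha\epsilon/(4\bar v)$ and $w_1=\alpha/8$. Figure 1 states rule (5) in terms of the stopping probability $p_k=\lambda\epsilon h_k$.

> **step 0** let $k=1$ and $p_1=\lambda\epsilon w_1$;
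>
> **step 1** with probability $p_k$, stop and return the current policy and lower bound;
>
> **step 2** simulate one forward path and record $D_k$; perform the usual backward pass;
>
> **step 3** let $p_{k+1}=\min\bigl\{1,\ \max\{\lambda\epsilon w_{k+1},\ p_k\,\varphi(\lambda(5\alpha\epsilon/8-D_k))\}\bigr\}$;
>
> **step 4** increase $k$ by one and go to step 1.

*Figure 1: SDDP with one forward path and a valid stopping rule*

The test requires no additional simulation. The probability of returning a policy whose expected cost exceeds the reported lower bound by $\epsilon$ or more is at most $\alpha$. With $\Gamma=\bar v/(\alpha\epsilon)^2$, inequality (6) becomes
$$ET\le1+16\,\Gamma\ln(64\,\Gamma)+\frac4{\alpha\epsilon}\,E\sum_{k\ge1}\Bigl(\mu_k-\frac{\alpha\epsilon}4\Bigr)^+.\tag{14}$$

Leclère [11, Theorem 3.5(b)] bounds the last sum. Under his standing assumptions, suppose the forward pass is exact, and the cuts are valid, tight at their trial points, and $L_t$–Lipschitz on compact state sets. Suppose the initial stage $t$ lower approximation is $L_t$–Lipschitz and within $M_t$ of the cost–to–go function. If the stage $t$ state set has an $r_t$–net with $N_t$ points, and $\sum_tL_tr_t\le\theta/4$, then
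$$E\sum_k(\mu_k-\theta/2)^+\le\sum_tN_tM_t.$$
Taking $\theta=\alpha\epsilon/2$ makes (14) an explicit finite bound. Leclère notes that his estimates count bad iterations but do not supply a stopping test. Figure 1 supplies one, and it does not require knowledge of $L_t$, $M_t$ or $N_t$.

## 4 Summary

We have determined how far Morton's stopping rule theory extends when the sample size is held fixed. For conditionally unbiased estimates with a known variance bound, one sample per iteration suffices for valid certification of the current solution, and for finite stopping when the gap tends to zero. For every weakly compact error class, the optimal delay constant and the critical run constant for deterministic gaps both equal $1/I$. Under the overlap condition, the critical run constant for history–dependent gaps is $1/C$.

The results have three limitations. The error class must be known. The lower bounds concern rules that see only the gap estimates and must be valid for all algorithms, so a rule that exploits the structure of one algorithm may do better. Finally, the optimality results are first order, and we have not tested the rules computationally. The certificates of Lemma 3 are not explicit, and the explicit rule carries a factor $\alpha^{-2}$, which Proposition 7 shows to be unavoidable for small $\epsilon/\sqrt v$. When it is acceptable to pause the algorithm and resample one solution many times, doing so may still be cheaper.
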